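# Beyond the Case Study: Gaussian Mixtures Are Universal for Diffusion Guidance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of what is known about guidance in diffusion models comes from Gaussian mixtures. Wu, Chen, Li, Wang and Wei (2024) proved in that model that guidance raises classification confidence and lowers diversity, and asked how far the picture extends. We show that for the DDPM sampler the Gaussian mixture is a universal limit. We consider classes obtained by tilting an arbitrary distribution along generic directions of an arbitrary feature space. If the conditional covariance of the features has small operator norm at every noise level, then the classifier outputs and discriminative features of a guided sample have asymptotically the same law as in a guided Gaussian mixture. The error bound does not depend on the dimensions, the number of classes or the class weights. For normalized features the covariance condition is also necessary. Consequently, guidance improves confidence for non-Gaussian location mixtures with Lipschitz scores and for softmax classifiers on deep features. Universality fails for DDIM: on two-class data satisfying the same condition, guidance can lower the confidence of nearly every DDIM sample.

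## 1 Introduction

Conditional generative models are expected to follow a label or a prompt, and diffusion models are usually made to do so by guidance. The method is used on images, audio and molecules, while our understanding of it rests largely on mixtures of a few Gaussians. This paper asks when the predictions of that model are correct for data that are far from Gaussian.

### 1.1 Guidance and its Gaussian mixture theory

Classifier guidance [6] and classifier-free guidance [10] add to the conditional score a multiple of the gradient of the log posterior probability of the label. Ho and Salimans [10] illustrated the effect on three Gaussians in the plane, where each class moves away from the others and becomes narrower. Wu et al. [21] made this rigorous for Gaussian mixture models (GMMs). They showed that confidence increases when the centers are nearly orthogonal or there are two classes, and that the entropy of the DDIM output decreases. They left other distributions as an open direction.

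Later work has followed two lines. The first gives detailed descriptions in special models, including one-dimensional examples [3, 5] and high-dimensional Gaussian mixtures [15, 19]. The second allows general data but gives less explicit conclusions. Li and Jiao [13] show that guidance improves the mean reciprocal confidence, and Cao et al. [4] study the support of the output. Path-integral formulas relate the guided law to a tilt of the data [11, 17]. Non-Gaussian classes without guidance are studied in [1]. To our knowledge, none of these results identifies the law of the confidence of a guided sample for a broad class of non-Gaussian data.

### 1.2 Sampling from mixtures of exponential families

Let $P_0$ be a probability law for a pair $(X,\Phi)\in\mathbb R^d\times\mathbb R^N$. We call $X$ the data point and $\Phi$ its feature vector. The features may be a function of $X$, such as the last hidden layer of a network, or they may be latent.

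Let $\mathcal Y$ be a finite label set, with weights $w_j>0$ summing to one and centers $\mu_j\in\mathbb R^k$ satisfying $\|\mu_j\|\le R$. Let $G\in\mathbb R^{k\times N}$ have independent standard normal entries. The class $p_*(\cdot\mid j)$ is the law of $X$ under

$$
\mathrm dP_j=c_j^{-1}\exp\langle\mu_j,G\Phi\rangle\,\mathrm dP_0, \tag{1}
$$

where $c_j$ is the normalizing constant. The data distribution is $p_*=\sum_jw_j\,p_*(\cdot\mid j)$. We write $\mathcal P(x,j)$ for the posterior probability of label $j$, and call

$$
S(x)=G\,\mathbb E_0[\Phi\mid X=x]\in\mathbb R^k
$$

the *discriminative features*.

Every dataset whose Bayes classifier is a softmax layer on bounded features has the form (1) for some matrix $G$. Our modeling assumption is that the orientation $G$ is generic. The configuration of the centers is arbitrary. Taking $X\sim\mathsf N(0,I_d)$ and $\Phi=X/\sqrt d$ gives a GMM with randomly oriented centers.

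### 1.3 An overview of main contributions

- **Universality.** For the DDPM sampler, the discriminative features and posterior probabilities of a guided sample are distributed as in a guided GMM with centers $\mu_j$ (Theorem 2). The data may be discrete or have exponentially many modes.
- **A sharp criterion.** For normalized features, our covariance condition is necessary and sufficient (Theorem 3). It is not enough that the unguided features look Gaussian.
- **Confidence and diversity beyond GMMs.** The confidence guarantee of [21] extends to model (1) in distribution, and the spread of the discriminative features decreases. For arbitrary centers, weak guidance acts on the average log confidence like a multiplication of the signal-to-noise ratio by $(1+\eta)^2$ (Theorem 4).
- **A separation between samplers.** The two-class DDIM guarantee of [21] fails within the same family of models (Theorem 5).

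**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The quadratic variation of a process $Y$ is $[Y]$.

## 2 Preliminaries

### 2.1 Diffusion model with guidance

The forward process is the Ornstein–Uhlenbeck (OU) process $\mathrm dz^\to_t=-z^\to_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ on $[0,T]$. Let $p_t(x\mid j)$ be its density when started from class $j$, and let $p_t(j\mid x)$ be the corresponding posterior. With exact scores, classifier and classifier-free guidance coincide. For a target label $y$ and strength $\eta\ge0$, the DDIM and DDPM samplers are

$$
\mathrm dx_t=\big(x_t+\nabla\log p_{T-t}(x_t\mid y)+\eta\nabla\log p_{T-t}(y\mid x_t)\big)\,\mathrm dt, \tag{2}
$$

$$
\mathrm d\bar x_t=\big(\bar x_t+2\nabla\log p_{T-t}(\bar x_t\mid y)+2\eta\nabla\log p_{T-t}(y\mid\bar x_t)\big)\,\mathrm dt+\sqrt2\,\mathrm dB_t. \tag{3}
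$$

Both start from $p_T(\cdot\mid y)$. Starting from $\mathsf N(0,I_d)$ instead changes the output by a total variation distance that vanishes as $T\to\infty$. The unguided processes, with $\eta=0$, are denoted by $z_t$ and $\bar z_t$. Lemma A.1 shows that $\bar x_T$ is well defined even when the data have no density.

### 2.2 Guided diffusion for the reference Gaussian mixture

For $u\in\mathbb R^k$ and $\tau\ge0$, let

$$
q_\tau(u,j)=\frac{w_je^{\langle\mu_j,u\rangle-\tau\|\mu_j\|^2/2}}{\sum_iw_ie^{\langle\mu_i,u\rangle-\tau\|\mu_i\|^2/2}},\qquad m_\tau(u)=\sum_jq_\tau(u,j)\mu_j .
$$

The *reference process* solves

$$
\mathrm du_\tau=\big(\mu_y+\eta(\mu_y-m_\tau(u_\tau))\big)\,\mathrm d\tau+\mathrm dW_\tau,\qquad u_0=0, \tag{4}
$$

where $W$ is a Brownian motion in $\mathbb R^k$. For the GMM $\sum_jw_j\mathsf N(\mu_j,I_k)$, the substitution $\tau=e^{-2(T-t)}$, $u=\sqrt\tau\,\bar x$ turns (3) into (4). Thus $u_1$ is the guided DDPM output studied in [21], with infinite horizon. More generally, $u_\tau/\sqrt\tau$ is that output for the centers $\sqrt\tau\mu_j$.

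## 3 Universality of guidance for the DDPM sampler

Draw $(X,\Phi)$ from $P_0$, run the OU process from $X$, and put $X_t=z^\to_{T-t}$, so that $X_T=X$. Define

$$
M_t=\mathbb E_0[\Phi\mid X_t],\qquad C_t=\operatorname{Cov}_0(\Phi\mid X_t),\qquad\Theta=\|M_T\|^2 .
$$

**Assumption 1.** For some $\varepsilon\in(0,1)$:

1. $\mathbb E_0\exp\big((\|\Phi\|-1)^2/\varepsilon^2\big)\le2$.
2. $\mathbb E_0\|M_0\|^2\le\varepsilon^2$.
3. $\mathbb E_0\sup_{t\le T}\|C_t\|\le\varepsilon^2$.

The first two items say that the features are normalized and centered, and that $T$ is large. The third says that at no noise level does a single direction carry a fixed share of the feature variance. The assumption involves neither the labels nor the guided process. Here are three settings in which it holds, verified in Appendix B.1.

**Proposition 1.** *Assumption 1 holds in each case below whenever the stated $\varepsilon$ is less than one. Here $C$ is an absolute constant.*

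1. *(Deep features.) $X$ has density $e^{-U}$ with $\nabla^2U\succeq I_d$, and $\Phi$ is a $\Lambda$-Lipschitz function of $X$ with $\mathbb E_0\Phi=0$ and $\mathbb E_0\|\Phi\|=1$. Then $\varepsilon=C\Lambda$ for all large $T$.*
2. *(Independent coordinates.) $X$ has independent coordinates $X^{(i)}$ and $\Phi=d^{-1/2}(\phi_i(X^{(i)}))_{i\le d}$, where the $\phi_i(X^{(i)})$ are centered, of unit variance and bounded by $b$. Then $\varepsilon=Cb^2/\sqrt d$ for all large $T$.*
3. *(Location mixtures.) $X=\xi+\sigma Z$ has density $f$, where $\xi$ is arbitrary, $Z\sim\mathsf N(0,I_d)$ is independent of $\xi$, and $0<\sigma\le1$. The OU evolution $f_t$ of $f$ satisfies $\nabla^2\log f_t\preceq HI_d$ for all $t\ge0$, with $H\ge0$. Take $\Phi=Z/\sqrt d$. Then $\varepsilon=C\sqrt{(1+H)/d}+e^{-T}$, and*
$$p_*(x\mid j)=f\big(x-\sigma G^\top\mu_j/\sqrt d\big),\qquad\Theta=\sigma^2\|\nabla\log f(X)\|^2/d.$$

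In the first case, a network of any depth with bounded Lipschitz constant and $N$ outputs of unit variance has $\Lambda=O(N^{-1/2})$ after normalization. The third case replaces the Gaussian component of [21] by a general shape, whose score may have any Lipschitz constant $o(d)$. Every log-concave $\xi$ is covered with $H=0$.

### 3.1 The universal law

Fix $r\ge1$, unit vectors $v_1,\dots,v_r\in\mathbb R^k$ and labels $j_1,\dots,j_r$. We compare the observables

$$
O(x)=\Big(\langle v_i,S(x)\rangle,\ \log\frac{\mathcal P(x,j_i)}{w_{j_i}}\Big)_{i\le r},\qquad O^*_\tau(u)=\Big(\langle v_i,u\rangle,\ \log\frac{q_\tau(u,j_i)}{w_{j_i}}\Big)_{i\le r}.
$$

A *test function* is a map $F:\mathbb R^{2r}\to\mathbb R$ with $|F(0)|\le1$ and $|F(a)-F(b)|\le\|a-b\|(1+\|a\|+\|b\|)$.

**Theorem 2.** *There is a constant $c>0$, depending only on $r$, with the following property. Assume model (1), Assumption 1, and*

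$$
(1+\eta)^2(1+R^2)\le c\log(1/\varepsilon). \tag{5}
$$

*Then for every target label $y$ and every test function $F$,*

$$
\Big\|\,\mathbb E\big[F(O(\bar x_T))\mid G\big]-\mathbb E\,F\big(O^*_\Theta(u_\Theta)\big)\Big\|_2\le\varepsilon^c,
$$

*where $\Theta$ is taken independent of $u$. If $\Phi$ is a function of $X$, then $\Theta$ may be replaced by $1$.*

The bound holds in $L^2$ over $G$, so it describes a typical fixed dataset. When the features are a function of the data, the limit depends on neither $P_0$ nor $\Phi$. For three equidistant centers, the discriminative features of guided samples therefore follow the guided three-Gaussian mixture in the plane, whatever the data are. With latent features, the data enter only through the signal-to-noise ratio $\Theta$.

We sketch the argument and give the proof in Appendix A. The martingale $M_t$ need not be close to Gaussian. Nevertheless, Assumption 1 forces its path to have the geometry of a Brownian motion:

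$$
\langle M_s,M_t\rangle\approx\tau_{s\wedge t}
$$

for an increasing clock $\tau$. Given the path, $GM_t$ is a Gaussian process with this covariance, and so is close to $W_{\tau_t}$. The class log-likelihoods are then close to $\langle\mu_j,W_{\tau_t}\rangle-\tau_t\|\mu_j\|^2/2$. Finally, the density of the guided path law depends only on these log-likelihoods and their quadratic variations. It is unchanged by a change of clock, which removes the remaining dependence on the data.

Gaussianity of a typical projection of a single random vector goes back to Sudakov [18] and Diaconis and Freedman [7]. We use the device of two independent copies from that literature. Deriving Gaussian limits from the quadratic variation of a Doob martingale appears in [8, 14].

### 3.2 Necessity of the covariance condition

The classical projection theorems need only the unconditional covariance of $\Phi$ to be small. Under guidance this no longer suffices.

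**Theorem 3.** *Consider a sequence of base models in which $\Phi$ is a function of $X$, $\|\Phi\|=1$, and $\mathbb E_0\|M_0\|^2+\mathbb E_0\|C_0\|\to0$. Fix $\beta,\eta>0$, and take $k=1$, $\mathcal Y=\{1,2\}$, $(\mu_1,\mu_2)=(0,\beta)$ and $y=1$. The following are equivalent.*

1. $\mathbb E_0\sup_t\|C_t\|\to0$.
2. *For every $w_1\in(0,1)$, the law of $S(\bar x_T)$, averaged over $G$, converges weakly to the law of $u_1$.*

The proof is in Appendix B.2. By Theorem 2, agreement with the GMM for two classes, at a single separation and strength, implies agreement for every fixed configuration and strength.

A model that has memorized its training set violates the condition. Let $P_0$ be uniform on $n\to\infty$ points with orthonormal features, and let $T$ be large. The hypotheses of Theorem 3 hold. However, the largest posterior weight of a training point moves continuously from near $1/n$ to $1$, and $\|C_t\|\ge1/4$ when it equals $1/2$. The unguided features of this model are asymptotically Gaussian, but its response to guidance is not that of a GMM.

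## 4 Effect of guidance on confidence and diversity

Theorem 2 transfers distributional statements about (4) to model (1). To state one that needs no condition on the centers, let $\bar x_T^{\,y}$ be the output guided toward $y$, let $Y\sim w$ and $Z\sim\mathsf N(0,I_k)$ be independent, and put

$$
\mathcal I(\eta)=\sum_yw_y\,\mathbb E\Big[\log\frac{\mathcal P(\bar x_T^{\,y},y)}{w_y}\,\Big|\,G\Big],\qquad I(\tau)=I(Y;\sqrt\tau\mu_Y+Z).
$$

The value $\mathcal I(0)$ is the logarithm of the Inception Score of the data, computed with the Bayes classifier.

**Theorem 4.** *There is an absolute constant $c>0$ such that, under model (1), Assumption 1 and (5), each inequality below holds up to an additive error whose mean over $G$ is at most $\varepsilon^c$.*

1. *(Confidence.) Suppose $\langle\mu_i-\mu_y,\mu_j-\mu_y\rangle\ge0$ for all $i,j$. For every nondecreasing $1$-Lipschitz $\varphi:[0,1]\to[0,1]$,*
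$$\mathbb E[\varphi(\mathcal P(\bar x_T,y))\mid G]\ge\mathbb E[\varphi(\mathcal P(\bar z_T,y))\mid G].$$
2. *(Diversity.) Suppose $\Phi$ is a function of $X$. For arbitrary centers and every unit vector $v$,*
$$\operatorname{Var}(\langle v,S(\bar x_T)\rangle\mid G)\le\operatorname{Var}(\langle v,S(\bar z_T)\rangle\mid G).$$
3. *(Average log confidence.) For arbitrary centers,*
$$\frac{1+2\eta}{(1+\eta)^2}\,\mathbb E\,I\big((1+\eta)^2\Theta\big)\le\mathcal I(\eta)\le\mathbb E\,I\big((1+\eta)^2\Theta\big).$$

The proof is in Appendix C. The angle condition holds for two classes and for orthogonal centers, the latter corresponding to independent random class directions. The first item uses the comparison argument of [21] in the reference model.

In the third item the two bounds differ by the factor $1-\eta^2/(1+\eta)^2$. To first order in $\eta$, guidance thus has the same effect as stretching all centers by $1+\eta$. For any fixed centers that are not all equal, and any fixed nonzero law of $\Theta$, the lower bound exceeds the unguided value $\mathbb E\,I(\Theta)$ for all small $\eta>0$.

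## 5 A contrasting example for the DDIM sampler

For two isotropic Gaussian classes, guidance raises the confidence of every DDIM sample [21, Section 3.3]. This conclusion is not universal.

**Theorem 5.** *There are base models with i.i.d. coordinates, satisfying Assumption 1 with $\varepsilon=O(d^{-1/2})$, with the following property. For all $\eta,\delta>0$ there is $\beta>0$ such that, for two equally weighted classes with centers $(0,\beta)$, target $y=1$ and common initialization $x_0=z_0$,*

$$
\mathbb P\big(\mathcal P(x_T,1)<\mathcal P(z_T,1)\big)\ge1-\delta\quad\text{for all large }d.
$$

*Moreover, for some continuous increasing $\varphi$ on $[0,1]$,*

$$
\limsup_{d\to\infty}\big(\mathbb E\,\varphi(\mathcal P(x_T,1))-\mathbb E\,\varphi(\mathcal P(z_T,1))\big)<0 .
$$

*The randomness is over $G$ and the initialization.*

On the same data, DDPM guidance improves confidence by Theorem 4. The proof, in Appendix D, shows that DDIM carries each push forward through a memory kernel that depends on the data. For non-Gaussian data this kernel can be negative, so that an early push toward the target class ends up favoring its competitor. In our example $\beta$ is large. Both confidences are then close to one, and guidance lowers the log-odds by an amount of order $\beta$.

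## 6 Conclusion and discussion

For generic classes, the Gaussian mixture analysis of DDPM guidance is asymptotically exact well outside the Gaussian setting, and the conditional covariance of the features determines when this happens. The behavior of DDIM depends on finer properties of the data.

Several limitations remain. We work in continuous time with exact scores, and the class directions are independent of the base law. Condition (5) allows the signal and the guidance strength to grow only slowly, and we have not optimized $c$. Our diversity statement concerns the discriminative features, and we make no claim about the differential entropy in $\mathbb R^d$. A general limit theory for DDIM is also open.

## Appendix A. Proof of Theorem 2

We work under $P_0$, with $G$ independent of $\Phi$ and of the base path $(X_t)$. The symbol $\mathbb E_0$ keeps $G$ fixed, and $\mathbb E$ averages over everything. Let $\mathcal F_t=\sigma(X_s:s\le t)$.

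By time reversal [2], $(X_t)$ is a diffusion on $[0,T)$ with noise $\sqrt2\,\mathrm dB_t$. Under $P_y$ it solves (3) with $\eta=0$. For an integrable function $\xi$ of $(X,\Phi)$, the martingale $\mathbb E_0[\xi\mid\mathcal F_t]$ is a smooth function of $(t,X_t)$ for $t<T$. It is also continuous at $T$, since $X_t\to X_T$. Put

$$
g_j=G^\top\mu_j,\quad L^j_t=c_j^{-1}\mathbb E_0[e^{\langle g_j,\Phi\rangle}\mid\mathcal F_t],\quad\ell^j=\log L^j,\quad h^j_t=\frac{w_jL^j_t}{\sum_iw_iL^i_t}=p_{T-t}(j\mid X_t).
$$

Let $V_t$ be the matrix quadratic variation of $M$, and let $\theta_t=\operatorname{tr}V_t$.

### A.1 Change of measure

The weight in the next lemma is the familiar one from [11, 17], and the martingale $1/h^y$ is the one used in [13].

**Lemma A.1.** *Let $\lambda=\eta(1+\eta)/2$ and $A=[\log h^y]_T$. Given $G$, equation (3) has a unique solution, which has a limit at $T$. Its law has density*

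$$
\mathcal Z=L^y_T\,(h^y_T/h^y_0)^\eta\,e^{-\lambda A}
$$

*with respect to the law of the base path.*

*Proof.* Under $P_y$, $1/h^y$ is a positive continuous martingale. Hence $\log(h^y_t/h^y_0)=K_t+\frac12[K]_t$, where $K=\sqrt2\int\langle\nabla\log h^y,\mathrm dB^y\rangle$ and $B^y$ is the driving Brownian motion under $P_y$. Therefore

$$
e^{\eta K_t-\eta^2[K]_t/2}=(h^y_t/h^y_0)^\eta e^{-\lambda[K]_t}\le(h^y_0)^{-\eta}.
$$

Given $X_0$, this local martingale is bounded. By Girsanov's theorem it adds the drift $2\eta\nabla\log h^y$ and leaves the initial law unchanged. Uniqueness holds because the drift is locally Lipschitz on $[0,T)\times\mathbb R^d$. ∎

Let $\hat\ell^j_\tau=\langle\mu_j,W_\tau\rangle-\tau\|\mu_j\|^2/2$. The same argument shows that the law of (4) on $[0,\tau]$ has the following density with respect to the law of $W$:

$$
\hat{\mathcal Z}_\tau=e^{\hat\ell^y_\tau}\Big(\frac{q_\tau(W_\tau,y)}{w_y}\Big)^\eta e^{-\lambda\hat A_\tau},\qquad\hat A_\tau=\int_0^\tau\|\mu_y-m_s(W_s)\|^2\,\mathrm ds .
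$$

### A.2 Conventions and moment bounds

Let $\kappa=(1+\eta)^2(1+R^2)$. Call a random variable $\xi$ *moderate* if for each $p\ge2$ there is $C_p$ such that $\|\xi\|_p\le e^{C_p\kappa}$ whenever $\varepsilon\le e^{-C_p\kappa}$. Call it *small* if the same holds with the bound $e^{C_p\kappa}\varepsilon^{1/C_p}$. The constants may depend only on $p$ and $r$. In particular they are uniform over labels, unit vectors and stopping times.

We write $\xi\approx\xi'$ if $\xi-\xi'$ is small. For processes, this means that the supremum of the difference over time is small. We use three rules.

- **(R1)** Sums, products and weighted averages of moderate variables are moderate. Sums, weighted averages, roots and moderate multiples of small variables are small. This follows from the inequalities of Hölder and Minkowski.
- **(R2)** A moderate $\xi$ with $\mathbb E\min(|\xi|,1)\le e^{C\kappa}\varepsilon^{1/C}$ is small. Indeed, apply Cauchy–Schwarz to $|\xi|^p\le\min(|\xi|,1)(1+|\xi|)^p$.
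- **(R3)** Suppose $|\xi|\le n^2\xi'_n+n^{-1/3}\xi''_n$ for every integer $n\ge1$, with $\xi_n'$ small and $\xi_n''$ moderate uniformly in $n$. Then $\xi$ is small. For each $p$, take $n$ to be a small negative power of $\varepsilon$.

**Lemma A.2.** *Under the first item of Assumption 1 alone, the following are moderate, for every label $j$ and unit vector $v$:*

$$
\sup_t\mathbb E_0[\|\Phi\|^2\mid\mathcal F_t],\quad e^{\kappa\|\Phi\|^2},\quad e^{\kappa\Theta},\quad\theta_T,\quad\sup_t|\langle v,GM_t\rangle|,\quad v^\top GV_TG^\top v,
$$

$$
c_j^{\pm1},\quad\sup_te^{(1+\eta)|\langle g_j,M_t\rangle|},\quad\sup_te^{(1+\eta)|\ell^j_t|},\quad[\ell^j]_T .
$$

*Proof.* Since $\|\Phi\|^2\le2+2(\|\Phi\|-1)^2$, we have $\mathbb Ee^{a\|\Phi\|^2}\le2e^{2a}$ when $0\le2a\varepsilon^2\le1$. Integrating over $G$ first then shows that $e^{(1+\eta)|\langle g_j,\Phi\rangle|}$ and $\langle v,G\Phi\rangle$ are moderate.

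By Jensen's inequality, $\mathbb E_0[e^{\langle g_j,\Phi\rangle}\mid\mathcal F_t]$ and its reciprocal are both at most $\mathbb E_0[e^{|\langle g_j,\Phi\rangle|}\mid\mathcal F_t]$. The same holds for $c_j$ without conditioning. The inequalities of Jensen and Doob now bound $e^{\kappa\Theta}$ and all the suprema.

The quadratic variations are bounded by the Burkholder–Davis–Gundy (BDG) inequality, whose constants in Euclidean space do not depend on the dimension. For the last one we use $[\ell^j]_T\le[L^j]_T\sup_t(L^j_t)^{-2}$. ∎

By (R2), $\|M_0\|$, $\sup_t\|C_t\|$ and $\|\Phi\|-1$ are small.

### A.3 Geometry of the denoised features

Define the clock $\tau_t=\Theta\,\theta_t/\theta_T$, with $\tau_t=\Theta t/T$ if $\theta_T=0$. It increases continuously from $0$ to $\Theta$.

**Lemma A.3.** *The variable $\|V_T\|_F$ is small, $\tau\approx\theta$, and $\sup_{s,t}|\langle M_s,M_t\rangle-\tau_{s\wedge t}|$ is small. If $M'$ is an independent copy of $M$, then $\sup_{s,t}|\langle M_s,M_t'\rangle|$ is small.*

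*Proof.* We have $\mathbb E[V_T-V_t\mid\mathcal F_t]=\operatorname{Cov}(M_T\mid\mathcal F_t)\preceq C_t$. Consequently

$$
\mathbb E\|V_T\|_F^2=2\,\mathbb E\int_0^T\operatorname{tr}\big((V_T-V_t)\,\mathrm dV_t\big)\le2\,\mathbb E\Big[\theta_T\sup_t\|C_t\|\Big].
$$

Since $\|V_T\|_F\le\theta_T$, the first claim follows from (R2).

For a stopping time $\sigma$, let $\tilde M_t=M_t-M_{t\wedge\sigma}$ and $\tilde V_t=V_t-V_{t\wedge\sigma}$. Itô's formula gives

$$
\|\tilde M_t\|^2-\operatorname{tr}\tilde V_t=2\int_0^t\langle\tilde M,\mathrm d\tilde M\rangle,\qquad\mathrm d(\tilde M^\top\tilde V\tilde M)=\tilde M^\top\mathrm d\tilde V\,\tilde M+\operatorname{tr}(\tilde V\,\mathrm d\tilde V)+2\tilde M^\top\tilde V\,\mathrm d\tilde M .
$$

The trace term is nonnegative, and the stochastic integrals are martingales by Lemma A.2. Let $D_\sigma=\sup_t\big|\|\tilde M_t\|^2-\operatorname{tr}\tilde V_t\big|$. By Doob's inequality,

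$$
\mathbb ED_\sigma^2\le16\,\mathbb E\int_0^T\tilde M^\top\mathrm d\tilde V\,\tilde M\le16\,\mathbb E[\tilde M_T^\top\tilde V_T\tilde M_T]\le64\,\mathbb E\Big[\|V_T\|_F\sup_t\|M_t\|^2\Big].
$$

So $D_\sigma$ is small.

Now take $\sigma_a=T\wedge\inf\{t:\theta_t\ge a/n\}$ for $0\le a<n^2$, and let $D=\sum_aD_{\sigma_a}$. On $\{\theta_T<n\}$, every $s$ admits an $a$ with $\sigma_a\le s$ and $\theta_s-\theta_{\sigma_a}\le1/n$. Then $\|M_s-M_{\sigma_a}\|^2\le D+1/n$, and for all $t\ge s$,

$$
\big|\|M_t-M_s\|^2-(\theta_t-\theta_s)\big|\le D+1/n+4\sqrt{D+1/n}\,\sup_t\|M_t\| .
$$

The complementary event has indicator at most $\theta_T/n$. By (R3), the supremum of the left side over $s\le t$ is small. Since $\|M_0\|$ is small, polarization shows that $\sup_{s,t}|\langle M_s,M_t\rangle-\theta_{s\wedge t}|$ is small. In particular $\Theta\approx\theta_T$, so $\tau\approx\theta$.

Finally, $\|\mathbb E\Phi\Phi^\top\|\le\mathbb E\|C_0\|+\mathbb E\|M_0\|^2\le2\varepsilon^2$. Doob's inequality in each time variable gives

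$$
\mathbb E\sup_{s,t}\langle M_s,M_t'\rangle^2\le16\,\mathbb E\langle M_T,M_T'\rangle^2\le32\,\varepsilon^2\,\mathbb E\|\Phi\|^2 .\qquad∎
$$

### A.4 Coupling with a Brownian motion

For $n\ge1$, choose times $0=t_0\le\dots\le t_n=T$ with $\tau_{t_i}=i\Theta/n$. They depend on the base path but not on $G$. We use the standard fact that for a Brownian motion $b$,

$$
\sup_{0\le s<t}\frac{|b_t-b_s|}{(1+t)(t-s)^{1/3}}\quad\text{has finite moments of all orders.} \tag{6}
$$

**Lemma A.4.** *For unit vectors $v,v'$ we have $v^\top GV_tG^\top v'\approx\langle v,v'\rangle\tau_t$.*

*Next, take two independent base paths and a single matrix $G$. On an enlarged probability space there are independent Brownian motions $W,W'$ in $\mathbb R^k$, independent of both paths, such that for every unit vector $v$,*

$$
\langle v,GM_t\rangle\approx\langle v,W_{\tau_t}\rangle,\qquad\langle v,GM'_t\rangle\approx\langle v,W'_{\tau'_t}\rangle .
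$$

*Proof.* Given the path, $v^\top GV_tG^\top v$ has mean $\theta_t$ and variance $2\|V_t\|_F^2\le2\|V_T\|_F^2$. So its difference from $\tau_t$ is small at each $t_i$. Both processes are nondecreasing, so the supremum of their difference is at most the sum of the grid errors plus $\Theta/n$. Rule (R3) and polarization give the first claim.

Now condition on both paths. Let $\Gamma$ be the Gram matrix of the $2n+2$ vectors $M_{t_i},M'_{t'_i}$. Let $\hat\Gamma$ be the covariance matrix of two independent scalar Brownian motions observed at the times $\tau_{t_i}$ and $\tau'_{t'_i}$ respectively. By Lemma A.3, every entry of $\Gamma-\hat\Gamma$ is bounded by a small variable $\Delta$ that does not depend on $n$.

Applying the $a$-th row of $G$ to these $2n+2$ vectors gives a vector $\Gamma^{1/2}\zeta_a$, where the $\zeta_a$ are independent standard Gaussian vectors. Define the $a$-th coordinates of $W$ and $W'$ at the grid times by $\hat\Gamma^{1/2}\zeta_a$. Complete them with independent Brownian bridges and independent increments after the last grid time. Given the paths, $W$ and $W'$ are then independent Brownian motions.

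The Powers–Størmer inequality [16] states that $\|\Gamma^{1/2}-\hat\Gamma^{1/2}\|_F^2$ is at most the trace norm of $\Gamma-\hat\Gamma$. That norm is at most the sum of the absolute entries. Hence

$$
\mathbb E\sum_i\langle v,GM_{t_i}-W_{\tau_{t_i}}\rangle^2\le(2n+2)^2\,\mathbb E\Delta .
$$

Write $\mathbb E\Delta\le e^{C\kappa}\varepsilon^{1/C}$ and fix $n=\lceil\varepsilon^{-1/(4C)}\rceil$. By (R2), the largest grid error is small.

By the Dambis–Dubins–Schwarz theorem, $\langle v,G(M_t-M_0)\rangle$ is a Brownian motion evaluated at $v^\top GV_tG^\top v$. By the first claim, this clock advances on every grid interval by at most $\Theta/n$ plus a common small variable. So (6) shows that the largest oscillation on a grid interval is small. The same holds for $\langle v,W_{\tau_t}\rangle$ and for the second path. ∎

Since $W$ is independent of $\Theta$ and $e^{\kappa\Theta}$ is moderate, $\sup_{\tau\le\Theta\vee1}e^{(1+\eta)|\hat\ell^j_\tau|}$ is moderate.

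### A.5 The class likelihoods

**Lemma A.5.** *For each $j$, we have $\ell^j_t\approx\hat\ell^j_{\tau_t}$, and $[\ell^j-\langle g_j,M\rangle]_T$ is small.*

*Proof.* Drop the index $j$ and let $\beta=\|\mu_j\|$. Let $\mathcal G$ be the trivial $\sigma$-field, $\mathcal F_0$ or $\mathcal F_T$. Let $\bar M$ and $\bar C$ be the mean and covariance of $\Phi$ given $\mathcal G$, so that $\|\bar C\|$ is small. We first show that

$$
\mathbb E_0[e^{\langle g,\Phi\rangle-\beta^2/2}\mid\mathcal G]\approx e^{\langle g,\bar M\rangle-\beta^2\|\bar M\|^2/2}. \tag{7}
$$

Replacing $\beta^2/2$ on the left by $\beta^2\|\Phi\|^2/2$ causes a small error. After this replacement, the squared difference of the two sides, integrated over $g\sim\mathsf N(0,\beta^2I_N)$, equals

$$
\mathbb E_0\big[e^{\beta^2\langle\Phi,\Phi'\rangle}-2e^{\beta^2\langle\Phi,\bar M\rangle}+e^{\beta^2\|\bar M\|^2}\,\big|\,\mathcal G\big],
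$$

where $\Phi'$ is a conditionally independent copy of $\Phi$. Both inner products have conditional mean $\|\bar M\|^2$ and conditional variance at most

$$
2\bar M^\top\bar C\bar M+\operatorname{tr}\bar C^2\le2\|\bar C\|\,\mathbb E_0[\|\Phi\|^2\mid\mathcal G].
$$

The three exponentials are moderate, so (7) follows. Beyond the first item of Assumption 1, this step used only the smallness of $\|\bar C\|$.

With $\mathcal G$ trivial, (7) gives $c_je^{-\beta^2/2}\approx1$. With $\mathcal G=\mathcal F_T$, it then gives $L_T\approx e^{\langle g,M_T\rangle-\beta^2\Theta/2}$. By Lemma A.4, $L_T\approx\mathcal E_T$, where

$$
\mathcal E_t=\exp\big(\langle g,M_t\rangle-\tfrac12g^\top V_tg\big).
$$

Given $G$, the process $\mathcal E$ is a martingale, since its supremum is integrable by Lemma A.2. The inequalities of Doob and BDG, applied to $D=L-\mathcal E$, show that $\sup_t|D_t|$ and $[D]_T$ are small. Now

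$$
\ell-\log\mathcal E=-\log(1-D/L),\qquad\frac{\mathrm dL}{L}-\langle g,\mathrm dM\rangle=\frac{\mathrm dD-D\,\langle g,\mathrm dM\rangle}{L}.
$$

Since $\sup_t1/L_t$ is moderate, the second identity proves the claim on quadratic variation. The first identity and (R2) give $\ell\approx\log\mathcal E$. Lemma A.4 gives $\log\mathcal E_t\approx\hat\ell_{\tau_t}$. ∎

By Jensen's inequality, $(\sum_iw_iL^i)^{\pm(1+\eta)}\le\sum_iw_ie^{(1+\eta)|\ell^i|}$, and likewise for $\hat\ell$. Hence $h^j_t/w_j$ and $q_{\tau_t}(W_{\tau_t},j)/w_j$, raised to the powers $\pm(1+\eta)$, have moderate suprema. Together with Lemma A.5, this gives

$$
h^j_t/w_j\approx q_{\tau_t}(W_{\tau_t},j)/w_j,\quad\text{and likewise for their logarithms.} \tag{8}
$$

Only weighted averages over labels occur here. This is why the number of classes and their weights do not enter the constants.

### A.6 The quadratic variation of the log confidence

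**Lemma A.6.** $A\approx\hat A_\Theta$.

*Proof.* For a vector-valued path $f$, let $\|f\|_*^2=2\int_0^T\|f_t\|^2\,\mathrm dt$. With gradients taken in $X_t$,

$$
A=\Big\|\sum_jh^j(\nabla\ell^y-\nabla\ell^j)\Big\|_*^2 .
$$

This is a pathwise integral, so the following substitutions need not be adapted.

First replace each $\nabla\ell^j$ by $\nabla\langle g_j,M\rangle$. The error is small, because $\|\nabla\ell^j-\nabla\langle g_j,M\rangle\|_*^2=[\ell^j-\langle g_j,M\rangle]_T$ and $\sup_th_t^j/w_j$ is moderate.

Next replace $h^j_t$ on $[t_i,t_{i+1})$ by $q^j_i=q_{\tau_{t_i}}(W_{\tau_{t_i}},j)$. By (6) and (8), the error is at most a small variable plus $n^{-1/3}$ times a moderate one. Writing $a_j=\mu_y-\mu_j$, we are left with

$$
\sum_{i<n}\sum_{j,l}q^j_iq^l_i\;a_j^\top G(V_{t_{i+1}}-V_{t_i})G^\top a_l .
$$

By Lemma A.4, this differs from $\sum_{i<n}\|\sum_jq^j_ia_j\|^2\,\Theta/n$ by at most $n$ times a small variable. The latter is a Riemann sum for $\hat A_\Theta$. By (6), its error is at most $n^{-1/3}$ times a moderate variable. Rule (R3) finishes the proof. ∎

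### A.7 Completion of the proof

Lemmas A.5 and A.6 and (8) give $\mathcal Z\approx\hat{\mathcal Z}_\Theta$. Since $S(X_T)=GM_T$, Lemma A.4 and (8) give $O(X_T)\approx O^*_\Theta(W_\Theta)$. All these variables are moderate, so

$$
\xi:=\mathcal Z\,F(O(X_T))\ \approx\ \hat\xi:=\hat{\mathcal Z}_\Theta\,F(O^*_\Theta(W_\Theta)).
$$

By Lemma A.1, $\mathbb E[\xi\mid G]=\mathbb E[F(O(\bar x_T))\mid G]$. Since $W$ is independent of $\Theta$, the number $a=\mathbb E\hat\xi$ equals $\mathbb EF(O^*_\Theta(u_\Theta))$.

Define $\xi'$ and $\hat\xi'$ from the second path. Then $\xi,\xi'$ are independent given $G$, while $\hat\xi,\hat\xi'$ are independent outright. Therefore

$$
\mathbb E\big(\mathbb E[\xi\mid G]-a\big)^2=\mathbb E\big[(\xi-a)(\xi'-a)-(\hat\xi-a)(\hat\xi'-a)\big]\le e^{C\kappa}\varepsilon^{1/C}
$$

whenever $\varepsilon\le e^{-C\kappa}$, with $C=C(r)$. For $c$ small enough, (5) implies this restriction and bounds the right side by $\varepsilon^{2c}$.

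If $\Phi$ is a function of $X$, then $\Theta=\|\Phi\|^2\approx1$. By (6), $\hat\xi\approx\hat{\mathcal Z}_1F(O^*_1(W_1))$, so $\Theta$ may be replaced by $1$. ∎

## Appendix B. Proofs related to the covariance condition

### B.1 Proof of Proposition 1

In the first two cases, $M_0\to\mathbb E_0\Phi=0$ in $L^2$ as $T\to\infty$, because the OU transition law from every point tends to $\mathsf N(0,I_d)$ in total variation.

In the first case, the law of $X$ given $X_t$ is again $1$-strongly log-concave for $t<T$. It satisfies a Poincaré inequality with constant one, so $\|C_t\|\le\Lambda^2$. Gaussian concentration for strongly log-concave laws, applied to the $\Lambda$-Lipschitz function $\|\Phi\|$, gives the first item of Assumption 1.

In the second case, the coordinates remain independent given $X_t$, so $\|C_t\|\le b^2/d$. The first item follows from Hoeffding's inequality and $|\|\Phi\|-1|\le|\|\Phi\|^2-1|$.

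In the third case, the tilt (1) shifts $Z$ by $G^\top\mu_j/\sqrt d$, which gives the stated classes. With $s=e^{-(T-t)}$, differentiating the Gaussian convolution gives

$$
M_t=-s\sigma\,\nabla\log f_{T-t}(X_t)/\sqrt d,\qquad C_t=\big(I_d+s^2\sigma^2\nabla^2\log f_{T-t}(X_t)\big)/d .
$$

Thus $\|C_t\|\le(1+H)/d$. Conditioning also on $\xi$ shows that $\mathbb E_0\|M_t\|^2\le s^2\sigma^2/(s^2\sigma^2+1-s^2)\le s^2$.

For the first item we use [20, Theorem 3.1.1]. It states that if a vector has $d$ independent coordinates with unit second moments and bounded sub-Gaussian norms, then its norm minus $\sqrt d$ has bounded sub-Gaussian norm. ∎

### B.2 Proof of Theorem 3

The first statement implies the second by Theorem 2. Assume the second. As $\|\Phi\|=1$, the variables in Lemma A.2 are bounded in every $L^p$ along the sequence.

Here $L^1\equiv1$. Write $L,\ell,g$ for $L^2,\ell^2,g_2$, and let $Q=[\ell]_T$ and $S=S(X_T)$, so that $\ell_T=\beta S-\log c_2$. Apply (7) to the trivial $\sigma$-field and to $\mathcal F_0$. This gives $\log c_2\to\beta^2/2$ and $\ell_0\to0$ in every $L^p$. Since $\ell+\frac12[\ell]$ is a martingale and $\mathbb ES=0$,

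$$
\mathbb EQ=2\,\mathbb E(\ell_0-\ell_T)\to\beta^2 . \tag{9}
$$

We have $h^1=w_1/(w_1+w_2L)$ and $A=\int(1-h^1)^2\,\mathrm d[\ell]$. For $w_1\le1/2$, Lemma A.2 therefore gives

$$
\big\|\mathcal Z-(L_0/L_T)^\eta e^{-\lambda Q}\big\|_2\le Cw_1, \tag{10}
$$

with $C$ uniform along the sequence. The variables $e^{\eta\beta S(\bar x_T)}$ are bounded in $L^2$. So weak convergence implies, for each $w_1$,

$$
\mathbb E\big[\mathcal Z\,e^{\eta(\beta S-\beta^2/2)}\big]\to\mathbb E\big[\hat{\mathcal Z}_1\,e^{\eta(\beta W_1-\beta^2/2)}\big].
$$

As $w_1\to0$, the right side tends to $e^{-\lambda\beta^2}$. By (10), we conclude that $\mathbb Ee^{-\lambda Q}\to e^{-\lambda\beta^2}$. Combining this with (9),

$$
\mathbb E\big[e^{-\lambda Q}-e^{-\lambda\beta^2}+\lambda e^{-\lambda\beta^2}(Q-\beta^2)\big]\to0 .
$$

The integrand is nonnegative and is bounded away from zero outside each neighborhood of $Q=\beta^2$. Hence $Q\to\beta^2$ in probability, and so in every $L^p$.

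The martingale $\langle g,M_t-M_0\rangle-(\ell_t-\ell_0+\frac12[\ell]_t)$ has terminal value $\log c_2+\ell_0-\langle g,M_0\rangle-Q/2$, which tends to zero in $L^2$. Its quadratic variation therefore tends to zero in $L^1$. Thus $\sqrt{g^\top V_Tg}-\sqrt Q\to0$, and the moment bounds give $g^\top V_Tg\to\beta^2$ in $L^2$.

Given the base path, $g^\top V_Tg$ has variance $2\beta^4\|V_T\|_F^2$. It follows that $\mathbb E\|V_T\|_F^2\to0$. Finally, $\Phi=M_T$ implies

$$
\|C_t\|=\big\|\mathbb E[V_T-V_t\mid\mathcal F_t]\big\|\le\mathbb E\big[\|V_T\|_F\mid\mathcal F_t\big],
$$

and Doob's inequality gives the first statement. ∎

## Appendix C. Proof of Theorem 4

By Theorem 2 with $r=1$, after decreasing $c$, it suffices to prove the inequalities for the reference process at a fixed time. For the first item, note that $a\mapsto\varphi(\min(1,w_ye^a))$ is a test function.

**Confidence.** Let $u^0$ solve (4) with $\eta=0$ and the same $W$. For every label $i$,

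$$
\frac{\mathrm d}{\mathrm d\tau}\langle\mu_y-\mu_i,u_\tau-u^0_\tau\rangle=\eta\sum_jq_\tau(u_\tau,j)\langle\mu_y-\mu_i,\mu_y-\mu_j\rangle\ge0 .
$$

Since $q_\tau(u,y)$ increases in each $\langle\mu_y-\mu_i,u\rangle$, we get $q_\tau(u_\tau,y)\ge q_\tau(u^0_\tau,y)$.

**Diversity.** The matrix $\nabla m_\tau$ is a covariance matrix. So the Jacobian $J_\tau=\partial u_1/\partial u_\tau$ solves a linear equation with negative semidefinite generator, and $\|J_\tau\|\le1$. The Poincaré inequality on Wiener space gives

$$
\operatorname{Var}\langle v,u_1\rangle\le\mathbb E\int_0^1\|J_\tau^\top v\|^2\,\mathrm d\tau\le1=\operatorname{Var}\langle v,u^0_1\rangle .
$$

**Average log confidence.** Guide toward a random label $Y\sim w$, and let $\mathcal I_\tau=\mathbb E\log(q_\tau(u_\tau,Y)/w_Y)$. We view (4) as a Gaussian channel with feedback, as in [12]. Set

$$
\tilde u_\tau=u_\tau+\eta\int_0^\tau m_s(u_s)\,\mathrm ds=(1+\eta)\tau\mu_Y+W_\tau .
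$$

As $m_s$ is Lipschitz, $u_\tau$ is a function of $(\tilde u_s)_{s\le\tau}$ that does not involve $Y$. This path is a Gaussian observation of $\mu_Y$ at signal-to-noise ratio $(1+\eta)^2\tau$. Gibbs' inequality and data processing give

$$
\mathcal I_\tau\le I(Y;u_\tau)\le I\big((1+\eta)^2\tau\big).
$$

For the lower bound, let $\operatorname{mmse}(\tau)$ be the least mean squared error in estimating $\mu_Y$ from $\sqrt\tau\mu_Y+Z$. The I–MMSE formula [9] states that $I'=\operatorname{mmse}/2$. By Itô's formula,

$$
\mathrm d\log q_\tau(u_\tau,Y)=(\eta+\tfrac12)\|\mu_Y-m_\tau(u_\tau)\|^2\,\mathrm d\tau+\langle\mu_Y-m_\tau(u_\tau),\mathrm dW_\tau\rangle .
$$

Since $m_s(u_s)$ is an estimator of $\mu_Y$ based on $\tilde u$ up to time $s$,

$$
\mathcal I_\tau\ge(\eta+\tfrac12)\int_0^\tau\operatorname{mmse}\big((1+\eta)^2s\big)\,\mathrm ds=\frac{1+2\eta}{(1+\eta)^2}\,I\big((1+\eta)^2\tau\big).\qquad∎
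$$

## Appendix D. Proof of Theorem 5

### D.1 The model

Let $\xi_i$ be uniform signs and $Z_i$ standard normal variables, all independent. Set

$$
X^{(i)}=\xi_i+Z_i,\qquad\Phi_i=(a\xi_i-bZ_i)/\sqrt d,\qquad T=\log d,
$$

where $a>b>0$ and $a^2+b^2=1$. We choose $a/b$ below.

Use the time variable $s=e^{-(T-t)}\in[1/d,1]$. A noised coordinate has law $\nu_s=\frac12\mathsf N(-s,1)+\frac12\mathsf N(s,1)$. Let $\alpha_s=a+bs^2$. Given that this coordinate equals $x$, the variable $a\xi_i-bZ_i$ has mean and variance

$$
\phi_s(x)=\alpha_s\tanh(sx)-bsx,\qquad\chi_s(x)=\alpha_s^2\operatorname{sech}^2(sx)+b^2(1-s^2).
$$

So $\|C_t\|\le3/d$ and $\mathbb E_0\|M_0\|^2=O(d^{-2})$. With the norm concentration quoted in Appendix B.1, Assumption 1 holds with $\varepsilon=O(d^{-1/2})$.

Class 1 is the base law. Let $\vartheta_i=\beta G_i/\sqrt d$. The log-likelihood ratio of class 2 to class 1 at time $s$ is $\sum_il(s,x^{(i)},\vartheta_i)$, where

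$$
l(s,x,\vartheta)=\log\frac{\cosh(sx+\alpha_s\vartheta)}{\cosh(sx)\cosh(a\vartheta)}-bs\vartheta x-\frac{b^2s^2\vartheta^2}2 .
$$

Uniformly in $s$ and $x$,

$$
l=\vartheta\phi_s+\tfrac12\vartheta^2(\chi_s-1)+O(|\vartheta|^3),\qquad s^{-1}\partial_xl=\vartheta\,\phi_s'/s+O(\vartheta^2),\qquad s^{-1}\partial_xl=O(|\vartheta|). \tag{11}
$$

Let $\ell_s$ be this log-likelihood ratio along the guided path, and let $\pi_s=1/(1+e^{-\ell_s})$. Equation (2) becomes

$$
\frac{\mathrm dx^{(i)}}{\mathrm ds}=\tanh(sx^{(i)})-\eta\,\pi_s\,s^{-1}\partial_xl(s,x^{(i)},\vartheta_i).
$$

### D.2 An equation with memory

Let $\mathcal T_s$ solve $\partial_s\mathcal T_s=\tanh(s\mathcal T_s)$ with $\mathcal T_0(z)=z$. This is the unguided flow. It carries $\mathsf N(0,1)$ to $\nu_s$, satisfies $1\le\mathcal T_s'\le e^{1/2}$, and has bounded second derivative. With $\zeta\sim\mathsf N(0,1)$, define

$$
\psi_s=\phi_s\circ\mathcal T_s,\quad\omega_s=\frac{\phi_s'\circ\mathcal T_s}{s\,\mathcal T_s'},\quad\rho(s)=\mathbb E\,\psi_s(\zeta)^2,\quad\mathcal K(u,s)=\mathbb E[\omega_u(\zeta)\psi_s'(\zeta)].
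$$

The functions $\omega_s$, $\psi_s'$ and $\chi_s\circ\mathcal T_s$ are bounded and Lipschitz, uniformly in $s$.

Write $x^{(i)}(s)=\mathcal T_s(\zeta_i(s))$. The initial values $\zeta_i=\zeta_i(1/d)$ are i.i.d. standard normal and independent of $G$. By (11),

$$
\zeta_i(s)=\zeta_i-\eta\vartheta_i\int_{1/d}^s\pi_u\,\omega_u(\zeta_i)\,\mathrm du+O(\vartheta_i^2).
$$

Substitute this into the expansion of $l$ and sum over $i$. We have $\sum_i|\vartheta_i|^3\to0$ in probability and $\mathbb E_{\nu_s}\chi_s=1-\rho(s)$. The uniform law of large numbers applies, because the summands are continuous in $(u,s)\in[0,1]^2$ and bounded by a multiple of $G_i^2$. For fixed $\beta$ and $\eta$ we obtain

$$
\ell_s=\beta\,\Xi_s-\tfrac12\beta^2\rho(s)-\eta\beta\int_{1/d}^s\mathcal K(u,s)\,\mathrm dJ_u+o_P(1), \tag{12}
$$

uniformly in $s$ as $d\to\infty$. Here

$$
\Xi_s=d^{-1/2}\sum_iG_i\psi_s(\zeta_i),\qquad J_s=\beta\int_{1/d}^s\pi_u\,\mathrm du .
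$$

The unguided log-likelihood ratio $\ell^0_s$ satisfies (12) with $\eta=0$.

The function $\psi_s(z)/s$ extends smoothly to $s=0$, with value $(a-b)z$, and its $s$-derivative is bounded by a polynomial in $z$. Consequently, with constants independent of $d$ and $\beta$:

- $\Xi^*=\sup_s|\Xi_s|/s$ satisfies $\mathbb E\,\Xi^*\le C$, by integrating the $s$-derivative of $\Xi_s/s$.
- $2c_0s^2\le\rho(s)\le Cs^2$ for some $c_0>0$.
- $\mathcal K(u,s)/s$ is continuous on $[0,1]^2$ and equals $(a-b)^2$ at the origin.

### D.3 The kernel changes sign

Let $X=\xi+Z$ be a single coordinate and $\zeta=\mathcal T_1^{-1}(X)$. Since $\omega_0=a-b$, Gaussian integration by parts gives

$$
\mathcal K(0,1)=(a-b)\,\mathbb E[\zeta\,\phi_1(X)]=(a-b)\big(a\,\mathbb E[\xi\zeta]-b\,\mathbb E[Z\zeta]\big).
$$

Put $\gamma=\mathbb E[X\zeta]=\mathbb E\,\mathcal T_1'(\zeta)$. As $X$ has variance $2$ and is not Gaussian, Cauchy–Schwarz gives $\gamma<\sqrt2$. Integration by parts in $Z$ and Jensen's inequality give

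$$
\mathbb E[Z\zeta]=\mathbb E\big[1/\mathcal T_1'(\zeta)\big]\ge1/\gamma>1/\sqrt2 .
$$

Hence $\mathbb E[\xi\zeta]=\gamma-\mathbb E[Z\zeta]<1/\sqrt2<\mathbb E[Z\zeta]$. We fix $a/b>1$ so close to one that $\mathcal K(0,1)<0$. By continuity there are $s_1,c_1>0$ with

$$
\mathcal K(u,s)\ge0\quad\text{and}\quad\mathcal K(u,1)\le-c_1\qquad\text{for }u,s\le s_1 .
$$

### D.4 Guidance acts early and lowers confidence

Fix $K>0$. Let $E_K$ be the event that $\Xi^*\le K$ and that the remainders in (12), for both $\ell$ and $\ell^0$, are at most one in absolute value. Then $\mathbb P(E_K)\ge1-C/K-o(1)$. We work on $E_K$, with $\beta\ge1/s_1$ and $d\ge2\beta$.

For $s\le s_1$ we have $\pi_s\le e^{\ell_s}\le e^{1+K\beta s-c_0\beta^2s^2}$. Hence

$$
J_{s_1}\le J^*:=\int_0^\infty e^{1+Kv-c_0v^2}\,\mathrm dv .
$$

For $s\le1/\beta$, equation (12) then gives $\ell_s\ge-1-K-C-C\eta J^*$. So $J_{s_1}\ge J_*$ for a constant $J_*=J_*(K,\eta)>0$ that does not depend on $\beta$.

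For $s\ge s_1$, as long as $J_s\le J^*+1$, we have $\ell_s\le C'\beta-c_0s_1^2\beta^2$ with $C'=C'(K,\eta)$. By continuity, for large $\beta$ the level $J^*+1$ is never reached, and

$$
J_1-J_{s_1}\le\beta\exp(C'\beta-c_0s_1^2\beta^2).
$$

The right side tends to zero as $\beta\to\infty$. Therefore, for all $\beta\ge\beta_0(K,\eta)$,

$$
\ell_1-\ell^0_1\ge\tfrac12\,\eta c_1J_*\,\beta>0\quad\text{on }E_K . \tag{13}
$$

Since $\mathcal P(x_T,1)=1/(1+e^{\ell_1})$, taking $K>2C/\delta$ proves the first claim.

For the second claim, let $U=(\ell_1+\beta^2\rho(1)/2)/\beta$, and define $U^0$ from $\ell^0_1$ in the same way. Fix $K_0=2C$. On $E_{K_0}$ we have $|U^0|\le K_0+1$. So (13) gives $\arctan U-\arctan U^0\ge\delta_0$ on this event, with $\delta_0>0$ independent of $\beta$. For $K\ge K_0$ and large $\beta$, the difference is also nonnegative on $E_K$. Thus

$$
\liminf_{d\to\infty}\mathbb E[\arctan U-\arctan U^0]\ge\delta_0/2-\pi C/K,
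$$

which is positive for large $K$. Finally, $-\arctan U$ is a continuous increasing function of the confidence on $[0,1]$ that does not depend on $d$. Taking it as $\varphi$ completes the proof. ∎
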